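\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fr}{fr}

\title{Hidden Moments:\\ A Structure Theorem for Exchangeable Prediction\\ under Thin Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
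\maketitle

\begin{abstract}
We study an exchangeable sample of size $N$ conditioned on $d$ empirical moments
lying in a window. For windows much narrower than $1/N$ the Gibbs conditioning
principle can be false, and we determine what replaces it. The state space, the
bounded statistic $g$ and the prior are arbitrary. One quantitative condition is
placed on the edge of the window; it holds for most radii and cannot be dropped. A
block of coordinates is then close to a mixture of product laws, each an exponential
tilt, on an explicit domain, by $g$ and by a few \emph{hidden moments}. These are
fractional parts of affine functions of $g$, and they are of size $N^{-1+o(1)}$ on
almost the whole sample. A window of width $N^{-a}$ needs none when $a<1$ and at most
$\lfloor da\rfloor$ in general. This number is optimal when $a>1$ and $da$ is not an
integer. An inverse theorem follows: prediction by ordinary $I$-projections can fail
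only if the sample lies within $N^{-1+o(1)}$ of an arithmetic progression of
hyperplanes. In particular it remains valid for densities bounded by $N^{1-\gamma}$,
and it can fail for densities bounded by $2N$. All bounds are nonasymptotic and
independent of the prior. For a fixed nonlattice statistic on a finite alphabet we
also find the exact window exponent at which the classical principle breaks down.
\end{abstract}

\noindent\textbf{Keywords:} Exchangeability; Gibbs conditioning; $I$-projection;
Inverse theorems; Geometry of numbers.

\section{Introduction}
\label{sec:intro}

The Gibbs conditioning principle is the probabilistic justification of maximum
entropy. It says that knowledge of an empirical average tilts the sampling law
exponentially, with one Lagrange multiplier for each average that is known. Polson
and Zantedeschi \cite{pz} place a prior on the sampling law and obtain Bayesian
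prediction from a mixture of such tilts. Their argument requires the average to be
known only to within a window of width at least $c/N$. That restriction is real. The
later digits of an average can carry information about other averages, which a
Bayesian uses and the $I$-projection ignores. This paper shows that the extra
information always has the same arithmetic form, and it counts the multipliers
needed to absorb it.

\subsection{The thin-window experiment}
\label{sec:experiment}

Let $\X$ be a measurable space and let $g:\X\to\R^d$ be measurable, with Euclidean
norm $|g|\le1$. Under $\Pr$, a law $\mu$ is drawn from a prior $\Pi$ and
$X_1,\dots,X_N$ are i.i.d.\ $\mu$. For a Borel set $W\subseteq\R^d$ put
\[
\bar g_N=\frac1N\sum_{i=1}^N g(X_i),\qquad E_N=\{\bar g_N\in W\},
\]
and assume $\Pr(E_N)>0$. As in \cite{pz}, we write $\Qbb_N=\Pr(\cdot\mid E_N)$ for
the constrained law, $\Qbb_{N,\mu}=\Pr_\mu(\cdot\mid E_N)$ for its components, and
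$\Pi_{N,E}(d\mu)\propto\Pr_\mu(E_N)\Pi(d\mu)$ for the constraint posterior. The
object to be predicted is a block $X_{1:m}$. Each of $\X$, $g$, $\Pi$, $W$ and $m$
may change with $N$.

\subsection{One average that reports two moments}

\begin{example}[A hidden moment]
\label{ex:hidden}
Let $X=(Z,Y)$, with $Z$ a fair bit and $Y$ independent and uniform on $[0,1]$. Put
$g=Z/2+Y/(4N)$, so that $2N\bar g_N=\sum_iZ_i+\bar Y_N/2$. For even $N$, condition
on $\bar g_N$ being within $o(1/N)$ of $1/4+0.2/N$. This forces $\sum_iZ_i=N/2$ and
$\bar Y_N=0.8+o(1)$, so the predictive mean of $Y_1$ tends to $0.8$. A tilt
$e^{\theta g}\mu$ with mean $1/4+o(1)$ has $\theta\to0$ and predicts $0.5$. The
missing statistic is $Y/(2N)$, the fractional part of $2g$.
\end{example}

The example is contrived, and one might expect irregular baselines to produce many
unrelated failures. Theorem~\ref{thm:structure} says that they do not. Once a few
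very small fractional parts of this kind are adjoined to $g$, Gibbs conditioning is
valid again.

\subsection{Scope}

We assume no density, lattice structure, Cram\'er condition or interior projection,
and $W$ need not be convex. The width of the window enters the error only through
its logarithm. The one substantive hypothesis is that a slight enlargement of $W$
does not raise its probability by too large a factor (Section~\ref{sec:margin}).
Our bounds lose a power of a logarithm, so they do not improve the classical rates
in regular models. They hold at each horizon whether or not $\Pi_{N,E}$ converges,
and we do not study that convergence.

\subsection{Prior art and contribution}
\label{sec:prior}

There are two established routes to conditional limit theorems. The entropy route
of Csisz\'ar \cite{csiszar} needs a lower bound on the probability of the
constraint, and therefore a constraint with some thickness. Dembo and Zeitouni
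\cite{dz} extend it to growing blocks, and Cattiaux and Gozlan \cite{cg} to
shrinking enlargements of thin sets. The master inequality of \cite{pz} is of this
kind. It treats a finite alphabet and windows wider than $c/N$, with constants that
depend on the baseline. That paper asks for a finite-block theorem with rates for
mixtures on continuous spaces. Its companion \cite{pz2} treats either windows much
wider than $1/N$ or exact constraints on a regular lattice.

The second route conditions exactly and uses a local limit theorem. It is followed
by Zabell \cite{zabell}, by Van Campenhout and Cover \cite{vcc}, and by Diaconis and
Freedman \cite{df}, who obtain the sharp order $m/N$ for smooth exponential families
with bounded standardized fourth moments. Fourier inversion needs the $N$th power of
the characteristic function to be small away from its main peaks. This is lost as
soon as the phases $\xi\cdot g(X)$ cluster modulo one at scale $N^{-1/2}$. We show
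that Gibbs conditioning survives until they cluster at scale $N^{-1}$, and we
describe the conditional law from there on.

Three other bodies of work are related. For infinite sequences with a sufficient
sum, Ressel \cite{ressel} and Lauritzen \cite{lauritzen} show that the components
are tilts by semigroup characters, which need not be continuous. Hidden moments are
a finite-horizon counterpart of the discontinuous ones. Eldan \cite{eldan} and
Austin \cite{austin} decompose Gibbs measures into nearly product pieces when the
Hamiltonian has a gradient of low complexity, a hypothesis that is not available for
a hard thin constraint. Inverse Littlewood--Offord theory \cite{tv,nv,rv} derives
arithmetic structure from the concentration of a random sum. We borrow its outlook
and its use of dissociated sets, but the object here is a conditional law on an
event that may be exponentially rare.

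Theorem~\ref{thm:structure} is the componentwise result.
Proposition~\ref{prop:sharp} shows that its range of block sizes, its count of
hidden moments and its hypothesis are essentially the right ones.
Theorem~\ref{thm:prior} passes to an arbitrary prior and contains the inverse
theorem. For wide windows it gives, under the margin condition, a bound of the kind
requested in \cite{pz}. Section~\ref{sec:examples} gives examples, including the
exact breakdown exponent on a fixed finite alphabet. The proof of
Theorem~\ref{thm:structure} is in Appendix~\ref{app:proofs}.

\section{Tilts, margins and resonance}
\label{sec:background}

We write $\KL{P}{Q}$ for relative entropy and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for
squared Hellinger distance. The latter is jointly convex, is at most
$\min\{1,\KL{P}{Q}\}$, and bounds total variation by $\sqrt2\,H$. The letter $C$
denotes absolute constants.

\subsection{Extended tilts}

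Let $\fr(y)\in(-\frac12,\frac12]$ be $y$ minus its nearest integer. A \emph{hidden
moment} with frequency $\xi\in\R^d$ is a function $\fr(\xi\cdot g+\beta)$. An
\emph{extended statistic} is a map
\[
G=\big(g,\ \fr(\xi_1\cdot g+\beta_1),\dots,\fr(\xi_r\cdot g+\beta_r)\big):\X\to\R^{d+r}.
\]
An \emph{extended tilt} of $\mu$ is a probability law
\begin{equation}
\label{eq:tilt}
q(dx)\ \propto\ \mathbf 1\{G(x)\in\cC\}\,e^{\theta\cdot G(x)}\,\mu(dx),
\end{equation}
where $\cC\subseteq\R^d\times[-\frac14,\frac14]^r$ is a solid ellipsoid centered at a
point of $\R^d\times\{0\}$. It is the $I$-projection of $\mu$, restricted to
$\{G\in\cC\}$, onto $d+r$ moment constraints. We write $\cC^\tau$ for the contraction
of $\cC$ by the factor $\tau$ about its center. An \emph{ordinary tilt} is a law
proportional to $e^{\theta\cdot g}\mu$, with no restriction of the domain.

The reason such functions matter is the congruence
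\[
\sum_{i=1}^N\fr\big(\xi\cdot g(X_i)+\beta\big)\equiv N\xi\cdot\bar g_N+N\beta\pmod 1 .
\]
When the summands are of order one, it says almost nothing about their average. When
they are of order $1/N$, it confines their sum to a bounded number of values. In
thermodynamic language the hidden moment is then an additional conserved quantity,
and it needs its own chemical potential.

\subsection{The margin ratio}
\label{sec:margin}

Choose a margin $\varepsilon\in(0,1]$, let
$W^\varepsilon=\{y:\operatorname{dist}(y,W)\le\varepsilon\}$, and put
\begin{equation}
\label{eq:gamma}
\Gamma=\log\frac{\Pr(\bar g_N\in W^\varepsilon)}{\Pr(\bar g_N\in W)},
\qquad
L=\Big\lceil(d+1)\log_2\frac{65\,dN}{\varepsilon}\Big\rceil .
\end{equation}
Define $\Gamma_\mu$ in the same way from $\Pr_\mu$. The margin is a free parameter,
and $\Gamma$ will be allowed to be as large as $N$ divided by a power of $L$.

If $g$ takes values in a lattice and $W$ is a single attainable point, then
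$\Gamma=0$ once $N\varepsilon$ is less than the minimal distance of the lattice. In
general $\Gamma$ is small for most radii. Indeed, for a set $E\subseteq\R^d$ the
function $t\mapsto\log\Pr(\bar g_N\in E^t)$ is nondecreasing and nonpositive. Writing
$\Gamma(t)$ for the ratio of the window $W=E^t$, we therefore have, for
$\varepsilon\le t_0$,
\begin{equation}
\label{eq:most}
\frac1{t_0}\int_{t_0}^{2t_0}\Gamma(t)\,dt\le\frac{\varepsilon}{t_0}\,
\log\frac1{\Pr(\bar g_N\in E^{t_0})}.
\end{equation}

\subsection{Resonant samples}

Choose a resolution $\tau\in(0,1)$. We call a sample $x_{1:N}$ \emph{resonant} if
there are $\xi\in\R^d$ and $\beta\in\R$ with
\begin{equation}
\label{eq:res}
\frac18\le|\xi|\le\frac{2L^3}{N\varepsilon},\qquad
\big|\fr(\xi\cdot g(x_i)+\beta)\big|\le\frac\tau4
\quad\text{for all but at most }\frac{3L^6}{\tau}\text{ indices }i .
\end{equation}
Almost all the points $g(x_i)$ then lie within $2\tau$ of a family of equally spaced
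parallel hyperplanes. If $N\varepsilon>16L^3$, no sample is resonant.

\section{The structure theorem}
\label{sec:structure}

\subsection{Standing assumption}

From now on the resolution and the margin satisfy
\begin{equation}
\label{eq:standing}
N\ge L^7/\tau .
\end{equation}
The case of main interest is $\varepsilon$ polynomially small in $N$, so that
$L=O(\log N)$, and $\tau=N^{-1+o(1)}$.

\subsection{The componentwise statement}

\begin{theorem}[Structure of a constrained component]
\label{thm:structure}
Let $\mu$ be any probability law with $\Pr_\mu(E_N)>0$ and $\Gamma_\mu\le L/\tau$.
There are finitely many disjoint events $\Omega_\sigma\subseteq E_N$, of total
$\Qbb_{N,\mu}$-probability at least $1-1/N$, with the following property. To each
$\sigma$ correspond a set $T_\sigma\subseteq\{1,\dots,N\}$ omitting at most
$3L^6/\tau$ indices and an extended tilt $q_\sigma$ of $\mu$, with statistic
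$G_\sigma$ and ellipsoid $\cC_\sigma$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Equivalence of ensembles.}
\[
\sum_\sigma\Qbb_{N,\mu}(\Omega_\sigma)\,
D\Big(\mathcal L_\mu(X_{T_\sigma}\mid\Omega_\sigma)\,\Big\|\,q_\sigma^{\otimes T_\sigma}\Big)
\le\frac{CL^7}{\tau}.
\]
\item \emph{Localization.} On $\Omega_\sigma$ we have $G_\sigma(X_i)\in\cC_\sigma^\tau$
for every $i\in T_\sigma$. In particular every hidden moment is at most $\tau/4$ in
absolute value at these points.
\item \emph{Number and frequency.} The hidden moments of $q_\sigma$ satisfy
\[
r\le d\,\frac{\log(2/\varepsilon)}{\log(1/\tau)},\qquad |\xi_j|\le\frac{2L^3}{N\varepsilon}.
\]
\item \emph{Calibration.} The mean $\int g\,dq_\sigma$ is within
$\varepsilon+7L^6/(\tau N)$ of $W$.
\item \emph{Dichotomy.} Either $q_\sigma$ is an ordinary tilt, or every sample in
$\Omega_\sigma$ is resonant.
\end{enumerate}
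\end{theorem}

The entropy in (i) is that of nearly the whole horizon, and is not normalized by
$N$. By (ii), the domain in \eqref{eq:tilt} extends beyond the region occupied by the
sample by the factor $1/\tau$. One may instead condition $q_\sigma$ on
$\{G_\sigma\in\cC_\sigma^\tau\}$. This only decreases the entropy in (i), and it gives
extended tilts whose hidden moments are at most $\tau/4$ on their entire support.

The proof turns the thin constraint into a thick one. By a pigeonhole argument,
fewer than $L$ sample points generate almost all the others additively, and a small
reserve of coordinates allows these generators to be traded against each other many
times. The trades that preserve the constraint form a lattice. Along its short
directions, any error in the sum can be repaired within the reserve. Its long
directions cannot be repaired, and the short dual vectors that detect them are the
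hidden moments. Thus every configuration with roughly the right totals of $G$ can be
moved into $W^\varepsilon$ at a small cost, and an entropy argument applies.

\subsection{Sharpness}

Theorem~\ref{thm:prior} will convert (i) into an error $CL^7m/(\tau N)$ for blocks of
size $m$. In the next statement, a mixture of laws $q$ means a mixture of the
products $q^{\otimes m}$, and distance means total variation.

\begin{proposition}[Sharpness]
\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Resolution.} Let $m\ge3$, $K\ge2$, $N=mK$ and $\tau=m/N$. There is a model
with $d=1$, $\Gamma_\mu=0$ and $L=O(\log N)$ whose block law is at least an absolute
constant away from every mixture of extended tilts with hidden moments bounded by
$\tau/4$ on their support.
\item \emph{Number.} Let $a>1$, $\varepsilon=N^{-a}$, $1\le r<da$ and $m=d+r+1$. For
large $N$ there is a model with $\Gamma_\mu=0$ whose block law is at distance at least
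$c(d,r)>0$ from every mixture of extended tilts with fewer than $r$ hidden moments of
frequency at most $1/\varepsilon$.
\item \emph{Margin.} Theorem~\ref{thm:structure} is false without a bound on
$\Gamma_\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $g$ take the values $0,1/K,1$ with probabilities proportional to $1,\eta,1$.
Condition on $N\bar g_N=K+(K-1)/K$ and take $\varepsilon=1/(2KN)$. The count of the
middle letter is congruent to $K-1$ modulo $K$. As $\eta\to0$ the counts therefore
concentrate on $(N-2K+1,K-1,K)$. Each letter then has frequency at least $1/(2m)$.
Looking for one letter in each third of the block shows that all three occur with
probability at least $(1-e^{-1/10})^3$.

Suppose that an admissible $q$ charges all three letters, and let $\psi$ be one of its
hidden moments. The number $K\psi(1/K)-\psi(1)-(K-1)\psi(0)$ is an integer of absolute
value at most $1/2$, so $\psi$ is affine in $g$. Hence $q$ is an ordinary tilt and
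$q(1/K)\le\eta$. Under any admissible mixture all three letters occur with
probability at most $m\eta$.

(ii) Draw $v_1,\dots,v_r$ independently and uniformly from the unit ball. The
probability that $|\sum u_jv_j|\le3N\varepsilon$ for some nonzero $u\in\Z^r$ with
$\|u\|_\infty\le N$ is at most
\[
\sum_u\Big(\frac{3N\varepsilon}{\|u\|_\infty}\Big)^d
=O\Big(N^{d(1-a)}\sum_{j\le N}j^{r-1-d}\Big)\longrightarrow0 .
\]
Fix vectors for which there is no such $u$. Let $g$ take the values $v_j$ and the
cluster of values $0,\varepsilon e_1/8,\dots,\varepsilon e_d/8$. Put
$n=\lfloor N/(r+1)\rfloor$, and let $W$ be the ball of radius $\varepsilon$ about
$(n/N)\sum_jv_j$. Both $\bar g_N\in W$ and $\bar g_N\in W^\varepsilon$ say exactly
that each $v_j$ occurs $n$ times, so $\Gamma_\mu=0$. Take $\mu\propto e^{-\Theta f}$,
where $f$ vanishes on the cluster. The constrained law does not depend on $\Theta$ or
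$f$, and its block contains all $m$ letters with probability at least some
$2c(d,r)>0$.

Suppose that an admissible $q$ gives this event probability at least $c(d,r)$. Then
$q$ is bounded below, so $\log(q/\mu)=\Theta f+\text{const}+O(1)$. This function lies
in the space $S$ spanned by $1$, the coordinates of $g$, and fewer than $r$
integer-valued functions $\xi\cdot g+\beta-\fr(\xi\cdot g+\beta)$. Each of the latter
is constant on the cluster, since it differs there from its value at $0$ by at most
$\frac18+\frac12$. Modulo constants they range over a finite set, so there are
finitely many spaces $S$. In each, the functions vanishing on the cluster form a
subspace of dimension less than $r$. Choose $f$ outside all these subspaces. For large
$\Theta$ no such $q$ exists.

(iii) Let $g$ take the values $0,1/\sqrt2,1$ with probabilities proportional to
$e^{-\Theta g}$ times $1,\eta,1$. Let $3$ divide $N$, and take
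$W=[(1+1/\sqrt2)/3,1]$ and $\varepsilon=1$. As $\Theta\to\infty$ the constrained law
concentrates on the uniform type, the only type at the left endpoint of $W$. For large
$N$ no sample is resonant. Yet every ordinary tilt gives the middle letter mass at
most $\eta$, which contradicts (i) and (v) of the theorem with $\tau=1/2$.
\end{proof}

\section{Prediction under an arbitrary prior}
\label{sec:mixture}

Define a random law $q$, a function of $(\mu,X_{1:N})$, by $q=q_\sigma$ when
$\Gamma_\mu\le L/\tau$ and $\Omega_\sigma$ occurs, and by $q=\mu$ otherwise. Let
$q^\circ$ equal $q$ when $q$ is an ordinary tilt of $\mu$, and $\mu$ otherwise. These
are measurable: in the construction the labels $\sigma$ range over a finite set that
does not depend on $\mu$, and the multiplier minimizes a convex function that is
measurable in $\mu$. Write $\Ex_{N,\mu}$ for expectation under $\Qbb_{N,\mu}$.

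\begin{theorem}[Prior-free prediction and the inverse theorem]
\label{thm:prior}
Let $\Pi$ be any prior with $\Gamma\le1/\tau$. For every $m\le N$,
\begin{align}
\int H^2\big(\Qbb_{N,\mu}(X_{1:m}\in\cdot),\ \Ex_{N,\mu}\,q^{\otimes m}\big)\,\Pi_{N,E}(d\mu)
&\le\frac{CL^7m}{\tau N},\label{eq:block}\\
\int H^2\big(\Qbb_{N,\mu}(X_{1:m}\in\cdot),\ \Ex_{N,\mu}\,(q^\circ)^{\otimes m}\big)\,\Pi_{N,E}(d\mu)
&\le\frac{CL^7m}{\tau N}+\Qbb_N(X_{1:N}\text{ is resonant}).\label{eq:inverse}
\end{align}
\end{theorem}

\begin{proof}
The definition of $\Pi_{N,E}$ gives $\int e^{\Gamma_\mu}\,d\Pi_{N,E}\le e^\Gamma$. By
Markov's inequality the components with $\Gamma_\mu>L/\tau$ have posterior mass at
most $e^{-(L-1)}\le1/N$. Fix any other component. We may assume $m\le N/2$.

Let $I$ be a uniformly random list of $m$ distinct indices, independent of the
sample. By exchangeability $X_I$ has the law of $X_{1:m}$. Fix $\sigma$, and let
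$D_\sigma$ be its entropy in Theorem~\ref{thm:structure}(i). The list $I$ leaves
$T_\sigma$ with probability at most $3L^6m/(\tau N)$. Since $|T_\sigma|\ge N/2$, a
random ordering of $T_\sigma$ contains at least $N/(4m)$ disjoint blocks of size $m$.
Relative entropy with respect to a product law is superadditive over blocks, so by
convexity
\[
H^2\big(\mathcal L_\mu(X_I\mid\Omega_\sigma),\,q_\sigma^{\otimes m}\big)
\le\frac mN\Big(\frac{3L^6}\tau+4D_\sigma\Big).
\]
Average over $\sigma$, and bound $H^2$ by one on the exceptional events. This gives
\eqref{eq:block}. For \eqref{eq:inverse}, also bound $H^2$ by one when $q_\sigma$ is
not ordinary, and use Theorem~\ref{thm:structure}(v).
\end{proof}

By convexity, \eqref{eq:block} also bounds the distance from
$\Qbb_N(X_{1:m}\in\cdot)$ to the de Finetti mixture directed by $q$. Prediction under
the constraint is thus approximately Bayesian prediction from a prior on extended
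tilts. If $N\varepsilon>16L^3$, these are ordinary $I$-projections. Outside an event of
probability $2/N$, they project onto moment values within
$\varepsilon+7L^6/(\tau N)$ of $W$.

\begin{corollary}[Polynomial windows]
\label{cor:poly}
Fix $d$ and $a,b>0$, and let $\gamma>0$ be sufficiently small in terms of $d$ and $a$.
Put $t_0=N^{-a}$, and suppose that $\Pr(\bar g_N\in E^{t_0})\ge e^{-bN}$. For large
$N$, and all radii $t\in[t_0,2t_0]$ outside a set of relative measure $bN^{-\gamma}$,
the window $W=E^t$ satisfies \eqref{eq:block} with right side
$O(mN^{-\gamma}\log^7N)$. The tilts have at most $\lfloor da\rfloor$ hidden moments.
If $a<1$, they are ordinary.
\end{corollary}

\begin{proof}
Take $\varepsilon=N^{-a-2\gamma}$ and $\tau=N^{\gamma-1}$. By \eqref{eq:most} the
average of $\Gamma(t)$ is at most $bN^{1-2\gamma}$, so $\Gamma(t)\le1/\tau$ outside a
set of the stated size. Theorem~\ref{thm:structure}(iii) gives
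$r\le d(a+2\gamma)/(1-\gamma)+o(1)<\lfloor da\rfloor+1$. If $a+2\gamma<1$, then
$N\varepsilon>16L^3$ for large $N$.
\end{proof}

\begin{corollary}[Rough densities]
\label{cor:density}
Suppose that for $\Pi$-almost every $\mu$ and every unit vector $e$, the law of
$e\cdot g$ under $\mu$ has a density bounded by $M$. Then
\[
\Qbb_N(X_{1:N}\text{ is resonant})\le(576M\tau)^{N/2}/\Pr(E_N).
\]
In Corollary~\ref{cor:poly}, ordinary tilts therefore suffice for every $a$ whenever
$M\le N^{1-2\gamma}$.
\end{corollary}

\begin{proof}
For $|\xi|\ge1/8$ we have $\mu(|\fr(\xi\cdot g+\beta)|\le\tau)\le36M\tau$, which we may
assume is at most one. Take $\tau/4$-nets of the frequency range in \eqref{eq:res} and
of $\beta\in[0,1]$. By \eqref{eq:standing} they can be chosen with at most
$(9/\varepsilon)^d\cdot4N\le2^L\le2^N$ pairs. A resonant sample has, for one of these
pairs, at least $N/2$ points with $|\fr(\xi\cdot g+\beta)|\le\tau$. This has
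probability at most $4^N(36M\tau)^{N/2}$.
\end{proof}

The statistic in Example~\ref{ex:hidden} has density at most $2N$. The exponent one in
Corollary~\ref{cor:density} is therefore optimal.

\section{Examples}
\label{sec:examples}

\subsection{A fixed finite alphabet}

In the setting of \cite{pz} the statistic is fixed, and the first scale at which
resonance occurs is a Diophantine quantity. Let $\X=\{1,\dots,k\}$, let the values of
$g$ affinely span $\R^d$, and put
\[
\eta(\xi)=\min_\beta\max_x|\fr(\xi\cdot g(x)+\beta)|,\qquad
\omega=\sup\{v:\eta(\xi)\le|\xi|^{-v}\text{ for arbitrarily large }|\xi|\}.
\]
Assume that $g$ is nonlattice, meaning $\eta(\xi)>0$ for $\xi\ne0$. For a positive
$\mu$, and $\alpha_N$ in a compact subset of the interior of the convex hull of
$g(\X)$, let $P_N^\star$ be the $I$-projection of $\mu$ onto mean $\alpha_N$. Say that
the Gibbs principle \emph{holds at exponent} $a>0$ if, for all such $\mu$ and
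$\alpha_N$ and each fixed $m$, the distance between
$\mathcal L_\mu(X_{1:m}\mid|\bar g_N-\alpha_N|\le N^{-a})$ and $(P_N^\star)^{\otimes m}$
tends to zero along the horizons at which the event is nonempty.

\begin{proposition}[The breakdown exponent]
\label{prop:exponent}
The Gibbs principle holds at every exponent $a<1+1/\omega$ and fails at every exponent
$a>1+1/\omega$.
\end{proposition}

\begin{proof}
Let $a<1+1/\omega$ and let $\gamma>0$ be small. Give $V=\{u\in\R^k:\sum u_x=0\}$ the
Euclidean norm with square $N^{2\gamma-2}|u|^2+N^{2a-2}|\sum u_xg(x)|^2$. Suppose that
the covering radius of $V\cap\Z^k$ exceeds one. The covering radius of a lattice times
the length of its shortest nonzero dual vector is at most half the dimension
\cite{banaszczyk}. Hence there is a nonconstant integer-valued function
$f=\xi\cdot g+\beta+\psi$ with $|\psi|\le kN^{\gamma-1}$ and $|\xi|\le kN^{a-1}$. If
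this happens for infinitely many $N$, then $\eta(\xi)\to0$ while $\xi$ stays away from
zero. So $|\xi|\to\infty$, $a>1$ and $\omega\ge(1-\gamma)/(a-1)$, which is false for
small $\gamma$.

For large $N$ the window therefore contains a type within $N^{-\gamma}$ of $P_N^\star$.
By the method of types the event has probability at least
$\exp\{-N\KL{P_N^\star}{\mu}-o(N)\}$. Types in the window at a fixed distance from
$P_N^\star$ have divergence larger by a fixed amount, by compactness and uniqueness of
the projection. The type thus concentrates at $P_N^\star$, and the principle follows.

Now let $a>1+1/\omega$. Choose $v<\omega$ with $(a-1)v>1$, and let $\mu$ be uniform.
There are integer-valued functions $f=\xi\cdot g+\beta+\psi$ with $|\xi|\to\infty$ and
$\delta=\max|\psi|=O(|\xi|^{-v})$. Moving the affine part of $\psi$ into
$\xi\cdot g+\beta$, we may take $\psi$ orthogonal to $1$ and $g$. It is nonzero because
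$g$ is nonlattice. Let $N=\lfloor1/(8\delta)\rfloor$, let $Q_0$ be a type within
$O(1/N)$ of $(1+\psi/\delta)\mu$, and put $\alpha_N=Q_0(g)$. Then $P_N^\star\to\mu$ and
$|\xi|N^{1-a}\to0$. For any type $Q$ in the window, $N(Q-Q_0)(f)$ is an integer of
absolute value at most $\frac14+o(1)$, so it vanishes. Consequently
$(Q-Q_0)(\psi/\delta)=O(|\xi|N^{1-a})\to0$. The predictive mean of $\psi/\delta$ is thus
at least $1/k-o(1)$, while its mean under $P_N^\star$ tends to zero.
\end{proof}

Dirichlet's theorem and the Borel--Cantelli lemma give $\omega=d/(k-1-d)$ for almost
every $g$, so the generic breakdown exponent is $(k-1)/d$. For a die scored by
$g(i)\propto\sqrt i$, Schmidt's theorem on simultaneous approximation \cite{schmidt},
applied to $\sqrt2,\sqrt3,\sqrt5,\sqrt6$, gives $\omega=1/4$ and exponent $5$. For
three values $0,\lambda,1$ with $\lambda$ a Liouville number the exponent is $1$, which
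matches the window condition of \cite{pz}.

\subsection{Random allocations with arbitrary weights}

Place $s\ge1$ balls in $N$ boxes, giving the occupation numbers $x_1,\dots,x_N$
probability proportional to $\prod_i\rho(x_i)$. Equivalence of ensembles is known for
fixed weights at finite density \cite{janson}, and for size-dependent weights that
converge suitably \cite{cgg}. Take $\mu\propto\rho$ on $\{0,\dots,s\}$, $g(x)=x/s$ and
$\varepsilon=1/(2Ns)$. Then $\Gamma_\mu=0$, so Theorem~\ref{thm:prior} applies to all
nonnegative weights for which the model is defined, however they depend on $N$. If
$s\le N^b$, every fixed block is asymptotically a mixture of extended tilts with at
most $b+1$ hidden moments. With a growing number of hidden moments the conclusion
persists up to $s=\exp(N^{1/8})$. Here the domain in \eqref{eq:tilt} serves also to
exclude a condensate.

\subsection{Unbounded statistics}

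Let $g$ be unbounded, as it is for Gaussian scale mixtures, and choose $M\ge1$ so that
$F=\{\max_i|g(X_i)|\le M\}$ has $\Qbb_N(F)\ge1/2$. Given $F$, the sample is again a
mixture of i.i.d.\ samples, from truncated components, and $\Gamma$ increases by at
most $\log2$. Theorem~\ref{thm:prior} applies to $g/M$ with margin $\varepsilon/M$. The
price is an additional error $\Qbb_N(F^c)$ and an increase of $L$ by $O(d\log M)$.

\section{Discussion}

Subject to the margin condition, conditioning on a precisely known average is still
minimization of relative entropy. What changes with the precision is the list of
constraints. For windows of width $N^{-a}$ with $a<1$, the list consists of the
reported moments. For $a>1$ it may contain up to $\lfloor da\rfloor$ more, and these
depend on the arithmetic of the sample. The Bayesian averages over them as well as
over the baseline.

Some questions remain. The factor $L^7$ is certainly not optimal. For polynomial
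windows it may be replaceable by a constant depending on $d$ and $a$, in the manner of
the optimal inverse theorem of \cite{nv}. When $da$ is an integer, our bounds on the
number of hidden moments differ by one. Finally, the weights of the events
$\Omega_\sigma$ are not identified. They depend on $\Pr_\mu(E_N)$ at a finer scale
than the entropy method resolves.

\appendix

\section{Proofs}
\label{app:proofs}

Fix $\mu$ as in Theorem~\ref{thm:structure}, and put
\[
Z=\Pr_\mu(E_N),\qquad J=\lceil L^5/\tau\rceil,\qquad R=L^4/\tau,\qquad
\kappa=N\varepsilon/(8R).
\]
From \eqref{eq:gamma} and \eqref{eq:standing} we have $L\ge60$, $d<L$ and
$2JL\le3L^6/\tau\le N/2$. Every choice among finitely many objects is made by a fixed
ordering.

\subsection{Returning to the mean}

The first lemma replaces the local limit theorem. Its proof steers a random walk with
a regularized form of the Brownian-bridge drift.

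\begin{lemma}[Return probability]
\label{lem:return}
If $Y_1,\dots,Y_n$ are i.i.d.\ centered vectors in $\R^p$ with $|Y_i|\le1$, then
$\Pr(|Y_1+\dots+Y_n|\le16p)\ge(en)^{-7p}$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance, $S_k$ the partial sums, and $s=16p$. Put
$\theta_k=-((n-k)\Sigma+sI)^{-1}S_k$. Let $\nu$ be the first $k$ with $|\theta_k|>1$, or
$n$ if there is none. Define $\widetilde\Pr$ by the density
$\prod_{k<\nu}(1+\theta_k\cdot Y_{k+1})$. Under $\widetilde\Pr$, on $\{k<\nu\}$, the
vector $Y_{k+1}$ has conditional mean $\Sigma\theta_k$ and conditional covariance at
most $2\Sigma$. Hence $\theta_{k\wedge\nu}$ is a martingale. Its component along an
eigenvector of $\Sigma$ with eigenvalue $\lambda\le1$ has second moment at most
\[
\sum_{j\ge n-k}\frac{2\lambda}{(j\lambda+s)^2}\le\frac4{(n-k)\lambda+s}.
\]
So $\widetilde\Ex|\theta_\nu|^2\le4p/s=1/4$, and the event $A=\{|S_n|\le s\}$ has
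$\widetilde\Pr(A)\ge3/4$. Moreover
\[
\KL{\widetilde\Pr}{\Pr}\le\sum_{k<n}\widetilde\Ex\big[\theta_k^\top\Sigma\theta_k;\,k<\nu\big]
\le\sum_{k<n}\frac{4p}{n-k}\le4p\log(en).
\]
The inequality $\widetilde\Pr(A)\log(1/\Pr(A))\le\KL{\widetilde\Pr}{\Pr}+\log2$ finishes
the proof.
\end{proof}

\subsection{Stable samples and their reserves}

Round each coordinate of $g$ toward zero to a multiple of $\varepsilon/(32\sqrt d)$,
obtaining $\hat g$ with $|\hat g|\le1$ and $|g-\hat g|\le\varepsilon/32$. A \emph{cell}
is a value $c$ of $\hat g$ with positive probability, and its weight is
$w(c)=\log\mu(\hat g=c)$. The weight of a sequence of cells is the sum of their
weights. By the choice of $L$, fewer than $2^L$ vectors are sums of at most $N$ terms of
the form $(1,c)$, and there are at most $2^L/N$ cells.

Let $\mathcal F$ be the set of sequences of $N$ cells whose average lies in
$W^{3\varepsilon/4}$. Then
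\begin{equation}
\label{eq:mass}
\sum_{c\in\mathcal F}e^{w(c)}\le Ze^{\Gamma_\mu}.
\end{equation}
With $d_H$ denoting Hamming distance, call a sequence $c$ \emph{stable} if
\begin{equation}
\label{eq:stable}
w(c')\le w(c)+J+L\,d_H(c,c')\qquad\text{for all }c'\in\mathcal F .
\end{equation}

\begin{lemma}[Stability]
\label{lem:stable}
The sequence $(\hat g(X_i))_{i\le N}$ is stable with $\Qbb_{N,\mu}$-probability at
least $1-1/N$.
\end{lemma}

\begin{proof}
An unstable $c$ satisfies
$e^{w(c)}\le e^{-J}\sum_{c'\in\mathcal F}e^{w(c')-Ld_H(c,c')}$. For each $c'$ we have
$\sum_ce^{-Ld_H(c,c')}\le(1+1/N)^N\le e$. Sum over $c$, use \eqref{eq:mass}, and divide
by $Z$. The result is at most $e^{1+\Gamma_\mu-J}\le1/N$.
\end{proof}

\begin{lemma}[Anchors and reserve]
\label{lem:reserve}
Let $c\in\mathcal F$ be stable. There are disjoint index sets $A$ and $T$, with
$1\le|A|<L$ and $|T^c|\le2JL$, such that:
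\begin{enumerate}[label=\textup{(\alph*)}]
\item Each $i\in T$ has a representation $c_i=\sum_{j\in A}u_{ij}c_j$ with
$u_{ij}\in\{0,\pm1\}$ and $\sum_ju_{ij}=1$.
\item Let $v\in\Z^A$ satisfy $\sum_jv_j=0$ and $\|v\|_1\le2J$. One can alter at most
$JL$ entries of $c$, all outside $T$, so that the sum of the entries changes by
$\sum_jv_jc_j$ and the weight changes by at least $\sum_jv_jw(c_j)-JL^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{relation} is a nonzero $u\in\{0,\pm1\}^N$ with $\sum u_i=0$ and
$\sum u_ic_i=0$. Call it \emph{unbalanced} if it has at most $L$ nonzero entries and
$|\sum u_iw(c_i)|>L^2$. Overwriting its lighter side by a copy of its heavier side
preserves the sum, alters at most $L/2$ entries, and gains weight more than $L^2$. By
\eqref{eq:stable}, a maximal family of unbalanced relations with disjoint supports has
at most $2J/L^2$ members. Discard their supports, at most $J$ indices in all. No
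relation among the remaining indices is unbalanced.

Call an index set \emph{dissociated} if it supports no relation. The subset sums of the
vectors $(1,c_i)$ over such a set are distinct, so it has fewer than $L$ elements.
Choose $S_1,\dots,S_{J+1}$ successively, each a maximal dissociated subset of the
indices not yet discarded or chosen. Put $A=S_{J+1}$, and let $T$ be what is left. Then
$|T^c|\le J+(J+1)(L-1)\le2JL$. By maximality, if $i$ is still available after $S_l$ has
been chosen, then $(1,c_i)$ is a combination of the $(1,c_j)$, $j\in S_l$, with
coefficients in $\{0,\pm1\}$. Taking $l=J+1$ gives (a).

For (b), write $v$ as a sum of at most $J$ differences $e_j-e_{j'}$, and use $S_l$ for
the $l$th difference. There are disjoint $S^+,S^-\subseteq S_l$ with $|S^+|=|S^-|+1$
and $c_{j'}=\sum_{S^+}c_i-\sum_{S^-}c_i$. Overwrite the entries in $S^+$ by copies of
those in $S^-$ and one copy of $c_j$. The sum changes by $c_j-c_{j'}$. The relation used
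is not unbalanced, so the weight changes by at least $w(c_j)-w(c_{j'})-L^2$.
\end{proof}

\subsection{The lattice of trades}

Fix anchor values $(c_j)_{j\in A}$ with $1\le|A|<L$. Choose $j_0\in A$ and write
$c_*=c_{j_0}$. In the Euclidean space
\[
\mathcal V=\Big\{(v,y)\in\R^A\times\R^d:\ \sum_jv_j=0\Big\}
\]
let $\mathcal M$ be the subgroup on which $v$ is integral, and define
\[
\phi(v,y)=\sum_jv_jc_j+\kappa y,\qquad\Lambda=\mathcal M\cap\ker\phi .
\]
The coordinate $v$ records a trade of anchors, and $y$ records how much of the margin
is used. The group $\Lambda$ is a lattice of full rank in $\ker\phi$. A \emph{lift} of
$x\in\X$ is a $z\in\mathcal M$ with $\phi(z)=g(x)-c_*$. The lifts of $x$ form the coset
$z_0(x)+\Lambda$, where $z_0(x)=(0,(g(x)-c_*)/\kappa)$.

We use two facts about a lattice of rank $r\ge1$ whose nonzero vectors are all longer
than $\ell$. By Minkowski's theorem its covolume is at least $(\ell/\sqrt r)^r$. By the
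transference theorem of Banaszczyk \cite{banaszczyk}, its dual contains $r$ independent
vectors of length at most $r/\ell$, and therefore has a basis of vectors of length at
most $r^2/\ell$ \cite[Chapter~V]{cassels}.

\begin{lemma}[Hidden moments]
\label{lem:lattice}
There are a subspace $U\subseteq\ker\phi$, an extended statistic $G$ obeying the bounds
in Theorem~\ref{thm:structure}\textup{(iii)}, and a map $\chi:\X\to U^\perp$ that is an
affine function of $G$, with the following properties. Here $\pi$ is the orthogonal
projection of $\mathcal V$ onto $U^\perp$, and $B=\{|\chi|\le L/\tau\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every point of $U$ is within $R$ of $\Lambda\cap U$.
\item Every $x$ has a lift $z$ with $\pi z=\chi(x)$. Every lift with $|z|\le L$ has this
property.
\item $B=\{G\in\cC\}$ and $\{|\chi|\le L\}=\{G\in\cC^\tau\}$ for an ellipsoid $\cC$ as in
\eqref{eq:tilt}.
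\item Either $G$ is an affine function of $g$ and $B=\X$, or there are $\beta$ and $\xi$,
with $1/8\le|\xi|\le2L^3/(N\varepsilon)$, such that $|\fr(\xi\cdot g+\beta)|\le\tau/4$ on
$\{|\chi|\le L\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=4L^3/\tau$. Choose vectors of $\Lambda$ one at a time, for as long as possible,
each at distance in $(0,\ell]$ from the span of its predecessors. Let $U$ be their span.
Rounding successively along the Gram--Schmidt directions puts every point of $U$ within
$\frac12\sqrt L\,\ell\le R$ of $\Lambda\cap U$, which is (a). The projection $\pi\Lambda$
is a lattice of full rank $r<L$ in $\ker\phi\cap U^\perp$, and all its nonzero vectors are
longer than $\ell$.

To bound $r$, note that $\Lambda$ is the graph, over the integer vectors with sum zero,
of a linear map into $\R^d$ of norm at most $\sqrt L/\kappa\le1/\varepsilon$. Its covolume
is therefore at most $\sqrt L\,(2/\varepsilon)^d$. The covolume of $\Lambda\cap U$ is at
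least one, because $(v,y)\mapsto v$ is a contraction that maps it injectively into
$\Z^A$. The covolume of $\pi\Lambda$ is the ratio of these two. If $r\ge1$, Minkowski's
theorem gives $(\sqrt L/\tau)^r\le\sqrt L\,(2/\varepsilon)^d$, so that
$\tau^{-r}\le(2/\varepsilon)^d$.

Let $b_1,\dots,b_r\in\ker\phi\cap U^\perp$ be a basis of the dual of $\pi\Lambda$ with
$|b_j|\le L^2/\ell=\tau/(4L)$. Define $\xi_j$ as $1/\kappa$ times the $\R^d$ component of
$b_j$, and put $\beta_j=-\xi_j\cdot c_*$. Then
\[
\ip{b_j}{z_0(x)}=\xi_j\cdot g(x)+\beta_j,\qquad
|\xi_j|\le\frac\tau{4L\kappa}=\frac{2L^3}{N\varepsilon}.
\]
These data define $G$. The linear map
$\Psi z=(\phi(z),\ip{b_1}{z},\dots,\ip{b_r}{z})$ vanishes on $U$ and maps $U^\perp$
isomorphically onto $\R^{d+r}$. Define $\chi(x)\in U^\perp$ by
$\Psi\chi(x)=G(x)-(c_*,0)$.

A lift $z$ of $x$ has $\pi z=\chi(x)$ exactly when every $\ip{b_j}{z}$ lies in
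$(-\frac12,\frac12]$. Such a lift exists, because $z\mapsto(\ip{b_j}{z})_j$ maps $\Lambda$
onto $\Z^r$. If $|z|\le L$, these inner products are at most $\tau/4$ in absolute value.
This proves (b). For (c), take
$\cC=(c_*,0)+\Psi\{z\in U^\perp:|z|\le L/\tau\}$.

If some $|\xi_j|\ge1/8$, the second alternative in (d) holds. Otherwise
$|\ip{b_j}{z_0(x)}|<1/4$ for all $j$ and $x$, so $\chi=\pi z_0$ and $G$ is affine in $g$.
If in addition $B\ne\X$, there are a unit vector $e\in U^\perp$ and a point $x$ with
$\ip{e}{z_0(x)}>L/\tau$. Write $\frac\tau{4L}\ip{e}{z_0}=\xi\cdot(g-c_*)$, where $\xi$ is
$\tau/(4L\kappa)$ times the $\R^d$ component of $e$. This function exceeds $1/4$ at $x$,
so $|\xi|\ge1/8$. It is at most $\tau/4$ in absolute value on $\{|\chi|\le L\}$, and
$|\xi|\le2L^3/(N\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

\emph{Step 1: labels.} Let $x\in E_N$ have a stable cell sequence $c$. Its average is
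within $\varepsilon/32$ of $W$, so $c\in\mathcal F$. Apply Lemma~\ref{lem:reserve}, and
then Lemma~\ref{lem:lattice} to its anchors. For $i\in T$, with $u_i=(u_{ij})_{j\in A}$,
\[
z_i=\big(u_i-e_{j_0},\ (g(x_i)-c_i)/\kappa\big)
\]
is a lift of $x_i$ of norm at most $\sqrt L+1+R/(4N)\le L$. So $\chi(x_i)=\pi z_i$ and
$|\chi(x_i)|\le L$. Put $\hat z=\sum_{i\in T}(u_i-e_{j_0},0)$ and $t=\pi\hat z$. Then
\begin{equation}
\label{eq:actual}
\phi(\hat z)=\sum_{i\in T}(c_i-c_*),\qquad
\sum_{i\in T}\chi(x_i)-t=\pi(0,y_x)\quad\text{for some }|y_x|\le R/4 .
\end{equation}

The \emph{label} of $x$ is $\sigma=(T,A,(c_i)_{i\notin T},\hat z)$. It determines $U$,
$G$, $\chi$, $B$ and $t$. Since $|T^c|\le2JL$ and the entries of $\hat z$ are integers of
size at most $2N$, there are at most $e^{CJL^2}$ labels. Let $\Omega_\sigma$ be the set
of stable $x\in E_N$ with label $\sigma$, and retain the labels of positive probability.
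Lemma~\ref{lem:stable} gives their total probability, and Lemma~\ref{lem:lattice} gives
(ii) and (iii). From now on fix a label and the cell sequence $c$ of one sample in
$\Omega_\sigma$, and put $n=|T|$.

\medskip
\emph{Step 2: the weights are nearly constant along $U$.} Let $h\in\mathcal V$ represent
the functional $(v,y)\mapsto\sum_jv_jw(c_j)$, and let $h_U$ be its component in $U$. We
claim that
\begin{equation}
\label{eq:flat}
R|h_U|\le3JL^2 .
\end{equation}
If $h_U\ne0$, choose $z=(v,y)\in\Lambda\cap U$ within $R$ of $2Rh_U/|h_U|$. Then
$\ip hz\ge R|h_U|$ and $|z|\le3R$, so $\|v\|_1\le3R\sqrt L\le2J$. Apply
Lemma~\ref{lem:reserve}(b) to $v$. The average of $c$ moves by
$\kappa|y|/N\le3\varepsilon/8$, so the new sequence lies in $\mathcal F$. Stability gives
$R|h_U|-JL^2\le J+JL^2$, and \eqref{eq:flat} follows.

The component of $h$ in $U^\perp$ may be arbitrarily large. We absorb it into the
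baseline by setting
\[
\mu'(dx)=\mathbf 1_B(x)\,e^{-\ip{h}{\chi(x)}}\,\mu(dx).
\]

\medskip
\emph{Step 3: repairing a thick constraint.} Let
$K=\{x'\in B^T:|\sum_{i\in T}\chi(x_i')-t|\le R\}$. We claim that
\begin{equation}
\label{eq:repair}
e^{w(c_{T^c})+\ip ht}\,(\mu')^{\otimes T}(K)\le Z\,e^{\Gamma_\mu+4JL^2}.
\end{equation}
Given $x'\in K$, let $z'$ be the sum of lifts of the $x_i'$ that project to
$\chi(x_i')$. By Lemma~\ref{lem:lattice}(a), we can subtract an element of
$\Lambda\cap U$ from $\hat z-z'$ to obtain $z=(v,y)\in\mathcal M$ whose component in $U$
has norm at most $R$. Then
\[
\pi z=t-\sum_{i\in T}\chi(x_i'),\qquad|z|\le2R,\qquad
\phi(z)=\sum_{i\in T}\big(c_i-g(x_i')\big).
\]
Apply Lemma~\ref{lem:reserve}(b) to $v$, turning $c_{T^c}$ into $c'_{T^c}$, and put
$c_i'=\hat g(x_i')$ for $i\in T$. The sum of the new sequence is
\[
\sum_{i\le N}c_i-\kappa y+\sum_{i\in T}\big(\hat g(x_i')-g(x_i')\big).
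\]
Its average is within $\varepsilon/4+\varepsilon/16$ of $W$, so $c'\in\mathcal F$ for
almost every $x'\in K$. By \eqref{eq:flat},
\[
w(c'_{T^c})\ge w(c_{T^c})+\ip hz-JL^2
\ge w(c_{T^c})+\Big\langle h,\ t-\sum_{i\in T}\chi(x_i')\Big\rangle-4JL^2 .
\]
The left side of \eqref{eq:mass} is the integral, against $\mu^{\otimes T}(dx')$, of the
sum of $e^{w(c'_{T^c})}$ over all $c'_{T^c}$ that complete $(\hat g(x_i'))_{i\in T}$ to a
member of $\mathcal F$. We have bounded one term of that sum from below on $K$.
Integrating the bound gives \eqref{eq:repair}.

\medskip
\emph{Step 4: the tilt.} Let $\lambda\in U^\perp$ be the minimizer of least norm of the
convex function
\[
\lambda\mapsto n\log\int e^{\ip\lambda\chi}\,d\mu'-\ip\lambda t+\frac R2|\lambda| .
\]
It exists because, by \eqref{eq:actual}, the set $\{|\sum_T\chi-t|\le R/4\}$ has positive
$(\mu')^{\otimes T}$-measure, so the function is at least $R|\lambda|/4$ minus a constant.
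Define $q_\sigma\propto e^{\ip\lambda\chi}\mu'$. This is an extended tilt of $\mu$, and
(v) follows from Lemma~\ref{lem:lattice}(d). With $\bar t=n\int\chi\,dq_\sigma$, the
optimality condition gives
\begin{equation}
\label{eq:opt}
|\bar t-t|\le R/2,\qquad\ip{\lambda}{\bar t-t}=-R|\lambda|/2 .
\end{equation}

We have $\phi(\chi)=g-c_*$, $\phi(t)=\phi(\hat z)$ and $\|\phi\|\le\sqrt L+\kappa$. By
\eqref{eq:actual} and \eqref{eq:opt}, the mean $\int g\,dq_\sigma$ is therefore within
$\sqrt L\,R/N+\varepsilon/8$ of $n^{-1}\sum_Tc_i$. That average is within
$2|T^c|/N+\varepsilon/32$ of $W$. This proves (iv).

\medskip
\emph{Step 5: the entropy bound.} Let
$K_0=\{x'\in B^T:|\sum_T\chi(x_i')-\bar t|\le R/4\}$, a subset of $K$. On $B$ the centered
vector $\chi-\bar t/n$ has norm at most $2L/\tau$, and it lies in a space of dimension
$d+r<2L$. Since $64L^2/\tau\le R/4$, Lemma~\ref{lem:return} gives
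$q_\sigma^{\otimes T}(K_0)\ge(eN)^{-14L}$.

The density of $(\mu')^{\otimes T}$ with respect to $q_\sigma^{\otimes T}$ is a constant
times $\exp\{-\ip{\lambda}{\sum_T\chi-t}\}$. The inner product here is at most
$-R|\lambda|/4$ on $K_0$, by \eqref{eq:opt}. It is at least $-R|\lambda|/4$ for samples in
$\Omega_\sigma$, by \eqref{eq:actual}. At such samples the density is thus no larger than
anywhere on $K_0$, and so
\[
\frac{d(\mu')^{\otimes T}}{dq_\sigma^{\otimes T}}(x_T)
\le\frac{(\mu')^{\otimes T}(K_0)}{q_\sigma^{\otimes T}(K_0)}
\le(eN)^{14L}\,(\mu')^{\otimes T}(K).
\]
To return to $\mu$, note that $\ip{h}{(0,y_x)}=0$. Then \eqref{eq:actual} and
\eqref{eq:flat} give
\[
\Big\langle h,\sum_{i\in T}\chi(x_i)\Big\rangle=\ip ht-\ip{h_U}{(0,y_x)}\le\ip ht+JL^2 .
\]
The law of $X_T$ given $\Omega_\sigma$ has density at most
$e^{w(c_{T^c})}/(Z\,\Qbb_{N,\mu}(\Omega_\sigma))$ with respect to $\mu^{\otimes T}$.
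Combining this with the last two displays and \eqref{eq:repair}, we obtain
\[
\frac{d\mathcal L_\mu(X_T\mid\Omega_\sigma)}{dq_\sigma^{\otimes T}}
\le\frac{(eN)^{14L}\,e^{\Gamma_\mu+5JL^2}}{\Qbb_{N,\mu}(\Omega_\sigma)}
\le\frac{e^{CJL^2}}{\Qbb_{N,\mu}(\Omega_\sigma)} .
\]
Take logarithms and average over $\sigma$. The entropy of the label is at most $CJL^2$ by
Step~1, and $JL^2\le2L^7/\tau$. This proves (i). \qed

\begin{thebibliography}{99}

\bibitem{austin} T.~Austin. The structure of low-complexity Gibbs measures on product
spaces. \emph{Ann. Probab.} 47 (2019), 4002--4023.

\bibitem{banaszczyk} W.~Banaszczyk. New bounds in some transference theorems in the
geometry of numbers. \emph{Math. Ann.} 296 (1993), 625--635.

\bibitem{cassels} J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}.
Springer, 1959.

\bibitem{cg} P.~Cattiaux and N.~Gozlan. Deviations bounds and conditional principles for
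thin sets. \emph{Stochastic Process. Appl.} 117 (2007), 221--250.

\bibitem{cgg} P.~Chleboun, S.~Gabriel and S.~Grosskinsky. Poisson--Dirichlet asymptotics
in condensing particle systems. arXiv:2106.09625.

\bibitem{csiszar} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{dz} A.~Dembo and O.~Zeitouni. Refinements of the Gibbs conditioning principle.
\emph{Probab. Theory Related Fields} 104 (1996), 1--14.

\bibitem{df} P.~Diaconis and D.~A. Freedman. Conditional limit theorems for exponential
families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1
(1988), 381--410.

\bibitem{eldan} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev
inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28 (2018),
1548--1596.

\bibitem{janson} S.~Janson. Simply generated trees, conditioned Galton--Watson trees,
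random allocations and condensation. \emph{Probab. Surv.} 9 (2012), 103--252.

\bibitem{lauritzen} S.~L. Lauritzen. \emph{Extremal Families and Systems of Sufficient
Statistics}. Lecture Notes in Statistics 49, Springer, 1988.

\bibitem{nv} H.~Nguyen and V.~Vu. Optimal inverse Littlewood--Offord theorems.
\emph{Adv. Math.} 226 (2011), 5298--5319.

\bibitem{pz} N.~G. Polson and D.~Zantedeschi. De Finetti + Sanov = Bayes: Exchangeable
prediction under moment constraints. arXiv:2509.13283.

\bibitem{pz2} N.~G. Polson and D.~Zantedeschi. Bayesian prediction under moment
conditioning. arXiv:2510.20742.

\bibitem{ressel} P.~Ressel. De Finetti-type theorems: an analytical approach.
\emph{Ann. Probab.} 13 (1985), 898--922.

\bibitem{rv} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and
invertibility of random matrices. \emph{Adv. Math.} 218 (2008), 600--633.

\bibitem{schmidt} W.~M. Schmidt. Simultaneous approximation to algebraic numbers by
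rationals. \emph{Acta Math.} 125 (1970), 189--201.

\bibitem{tv} T.~Tao and V.~Vu. Inverse Littlewood--Offord theorems and the condition
number of random discrete matrices. \emph{Ann. of Math.} 169 (2009), 595--632.

\bibitem{vcc} J.~M. Van Campenhout and T.~M. Cover. Maximum entropy and conditional
probability. \emph{IEEE Trans. Inform. Theory} 27 (1981), 483--489.

\bibitem{zabell} S.~L. Zabell. Rates of convergence for conditional expectations.
\emph{Ann. Probab.} 8 (1980), 928--941.

\end{thebibliography}

\end{document}
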